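# Asymptotic equivalence, and the failure of Whittle's model, for irregularly sampled Gaussian fields with a nugget effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularly spaced Gaussian series with a smooth positive spectrum is asymptotically equivalent, in Le Cam's sense, to a set of independent periodogram ordinates. We study what becomes of this fact when a mean zero stationary Gaussian field on $\mathbb R^d$ is observed at independent random sites in a growing region. The covariance is nonparametric. We assume a nugget bounded away from zero, a spectral density of order $\|\omega\|^{-d-\alpha}$ for some $\alpha>0$, and covariance decay of sufficiently high polynomial order. We prove that the data are globally asymptotically equivalent to a two-stage Gaussian white noise model, under pure increasing domain asymptotics and under sufficiently slow polynomial infill. This holds in every dimension, for every fixed bounded density of sites with bounded support, and for every $\alpha>0$, so arbitrarily rough Matérn fields are covered. Under pure increasing domain asymptotics we also prove that no model of independent ordinates, with variances affine in the covariance, is equivalent to the data. This rules out every choice of frequencies, tapers and bias corrections. In the same regime, the Fisher information is diagonal in the spatial lag, up to an operator with a bounded kernel.

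*Keywords:* Le Cam distance; spatial periodogram; stochastic sampling; white noise model; Whittle likelihood

## 1. Introduction

Spectral inference for irregularly located data is guided by an analogy with time series. Fourier transforms at well separated frequencies are asymptotically independent [3]. This property underlies approximate likelihoods [12,15], empirical likelihood [4] and related Fourier statistics [19]. Van Hala, Bandyopadhyay, Lahiri and Nordman [21] used it to obtain valid tests of isotropy, separability and variogram parameters. They left open how the estimating functions should best be chosen.

Optimality questions of this kind require a description of all the information in the data. For regular time series, Golubev, Nussbaum and Zhou [13] provided one. A Gaussian series whose spectral density is bounded away from zero, with Sobolev smoothness above $1/2$, is asymptotically equivalent to Whittle's model of independent ordinates. It is also equivalent to a white noise model for the log spectrum. Every decision problem with bounded loss can then be solved in the simpler models. To our knowledge, no such nonparametric theorem has been available for irregular sites, even on the line.

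We treat Gaussian fields with a nugget effect under the stochastic design of [21]. The findings are as follows.

(a) The data are globally equivalent to a two-stage white noise model with an exactly quadratic log-likelihood (Theorem 1). This requires sufficiently fast polynomial decay of the covariance and a mild spectral tail bound. It covers pure increasing domain (PID) sampling, and mixed increasing domain (MID) sampling with sufficiently slow polynomial infill.

(b) The field in (a) may be arbitrarily rough on the Matérn scale. Regression has a smoothness threshold for equivalence [5,6,17]. Here any integrable power bound on the spectral density is enough.

(c) Under PID, no Whittle model is equivalent to the data, even on a certain finite-dimensional family of covariances (Theorem 2). This remains so when the ordinates are chosen after seeing the sites.

(d) Under PID, the Fisher information is multiplication by a function of the lag, up to an operator with a bounded kernel (Theorem 3). The multiplier is determined by leave-one-out kriging.

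Statement (c) does not affect the validity of the tests in [4,21], which make no claim to use all the information. It shows that the independence behind those tests cannot be extended to a complete description of the data.

Section 2 sets out the sampling scheme and the experiments. Sections 3–5 present the three theorems. Section 6 contains the proofs, and Section 7 lists what remains open.

Some background on the methods is in order. Nonparametric asymptotic equivalence began with [5,16]. Besides [13], the closest results concern locally stationary series at regular times [7] and regression with random design [17]. Likelihood theory for spatial covariances, such as [2,18], mostly concerns finitely many parameters.

Our proof embeds the data in Föllmer's process [11], a device used for central limit theorems in [10], and then rotates the increments of that process. The triangular form of the rotation follows an idea of Reiß [17]. The passage from local to global equivalence follows Nussbaum [16], except that we split Brownian time in place of the sample. The preliminary estimator is in the spirit of wavelet shrinkage [9]. White noise approximations with a parameter-dependent noise level also arise for diffusions [8]. Theorem 2 uses Wigner's moment count [23].

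## 2. Preliminaries

### 2.1. Spatial sampling scheme

Let $X_1,X_2,\dots$ be i.i.d. with a fixed bounded density $f$ of bounded support in $\mathbb R^d$. The sites are $s_i=\lambda_nX_i$, $i\le n$, where $\lambda_n\to\infty$. Put $c_n=n/\lambda_n^d$. PID means $c_n\to c\in(0,\infty)$, and MID means $c_n\to\infty$.

For an even function $u$, write $[u]$ for the matrix $(u(s_i-s_l))_{i,l\le n}$. We observe the sites and a vector $Y$ which, given the sites, has law
$$N(0,\Sigma_\theta),\qquad \Sigma_\theta=[\theta],\qquad \theta(h)=\sigma(h)+\tau^2\,\mathbb I(h=0).$$
Here $\sigma(h)=\int\cos(h'\omega)\phi(\omega)\,d\omega$, where $\phi\ge0$ is an even spectral density. Both $\sigma$ and the nugget $\tau^2$ are unknown.

For constants $L\ge1$, $0<\alpha\le1$ and $r>d$, let $\Theta$ consist of all $\theta$ satisfying:

- **(R.1)** $1\le\tau^2\le L$.
- **(R.2)** $\int\phi(\omega)^2(1+\|\omega\|)^{d+\alpha}d\omega\le L$.
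- **(R.3)** $|\sigma(h)|\le L(1+\|h\|)^{-r}$.

Any positive lower bound on the nugget can be rescaled to 1. Condition (R.2) holds for a suitable $L$ whenever $\phi(\omega)\le C(1+\|\omega\|)^{-d-\alpha}$. We call this experiment $\mathcal E_n$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_p}$ is the Schatten norm. For functions, $|\cdot|_p$ is the $L^p$ norm for Lebesgue measure plus a unit mass at 0, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product.

### 2.2. Information and Gaussian shifts

The deficiency of $(P_\theta)$ relative to $(Q_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$, with the infimum over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies [14]. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

Let $\mu_n$ be the expected measure of lags, defined by $\int u\,d\mu_n=E\sum_{i,l}u(s_i-s_l)$. Its density with respect to Lebesgue measure plus the unit mass is
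$$m_n(0)=n,\qquad m_n(h)=\frac{n(n-1)}{\lambda_n^{d}}\int f(x)f(x+h/\lambda_n)\,dx\quad(h\ne0).$$
Let $\mathbb H_n$ be the even part of $L^2(\mu_n)$, with inner product $\langle\cdot,\cdot\rangle_n$. Thus $\|u\|_n^2=E\|[u]\|_{S_2}^2$. The Fisher information of $\mathcal E_n$ is the form
$$\mathcal I_\theta(u,v)=\tfrac12E\operatorname{tr}\big(\Sigma_\theta^{-1}[u]\Sigma_\theta^{-1}[v]\big).$$
Lemma 2 below gives a constant $\varepsilon>0$ such that, with $\varepsilon_n=\varepsilon(1+c_n)^{-3}$,
$$4\varepsilon_n\|u\|_n^2\le\mathcal I_\theta(u,u)\le\tfrac12\|u\|_n^2\qquad(\theta\in\Theta).$$

Let $Q$ be a bounded nonnegative symmetric form on $\mathbb H_n$. A *shift with information $Q$* is a Gaussian process $S(u)$, $u\in\mathbb H_n$, with mean $Q(\theta,u)$ and covariance $Q(u,v)$. It amounts to observing $Q^{1/2}\theta$ in standard white noise. Its log-likelihood is $S(\theta)-Q(\theta,\theta)/2$. By sufficiency, two independent shifts are equivalent to a single shift whose information is the sum of theirs.

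### 2.3. A multiresolution basis for the lags

Put
$$\eta=\frac{\alpha}{2d+\alpha},\qquad H=\lceil n^{30/r}\rceil,$$
and choose an integer $J$ with $2^{Jd}\asymp n^{1-\eta}$. We call $[-H,H]^d$ the *window*.

Let $V_j$ be the space of even functions that vanish outside the window, take an arbitrary value at 0, and otherwise are polynomials of degree at most $d$ on each dyadic cube of side $2^{-j}$. Let $P_j$ be the projection onto $V_j$ for $\langle\cdot,\cdot\rangle$. Write $V=V_J$ and $P=P_J$.

Symmetrized multiwavelets [1], together with $\mathbb I(h=0)$, form an orthonormal basis $\{\psi_k\}$ of $V$ adapted to $V_0\subset\dots\subset V_J$. The elements of level $j$ are bounded by $C2^{jd/2}$, and at most $C$ of them are nonzero at any point.

We say that $\theta$ and $\theta'$ are *$\delta$-close* if $\max_k|\langle\theta-\theta',\psi_k\rangle|\le\delta$. Finally, fix an enumerated countable set $\Theta^*\subset\Theta$ that is dense in the supremum norm.

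## 3. A white noise limit for irregular sites

### 3.1. Methodology

The Gaussian experiment $\mathcal G_n$ has two stages.

1. Observe a shift $S_1$ with information $\varepsilon_n\langle\cdot,\cdot\rangle_n$. The statistic $z_k=S_1(\psi_k/m_n)/\varepsilon_n$ is unbiased for $\langle\theta,\psi_k\rangle$. Let $\check\theta$ be the first $\theta'\in\Theta^*$ that minimizes $\max_k|z_k-\langle\theta',\psi_k\rangle|$ to within $n^{-1/2}$.
2. Given $S_1$, observe a shift $S_2$ with information $\mathcal I_{\check\theta}-\varepsilon_n\langle\cdot,\cdot\rangle_n$.

The log-likelihood of $\mathcal G_n$ is
$$(S_1+S_2)(\theta)-\tfrac12\mathcal I_{\check\theta}(\theta,\theta).$$
The first stage serves only to fix the point at which the information is evaluated. The experiment depends on $f$ and $\lambda_n$, but not on the realized sites.

**Theorem 1 (PID or slow MID cases).** *For every $d\ge1$ and $\alpha\in(0,1]$ there are $\gamma>0$ and $r_0<\infty$ with the following property. If $\Theta$ is given by (R.1)–(R.3) with $r\ge r_0$, and if $\liminf c_n>0$ and $c_n=O(n^\gamma)$, then*
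$$\Delta(\mathcal E_n,\mathcal G_n)\to0\qquad\text{as }n\to\infty.$$

Hence any problem with uniformly bounded loss has asymptotically the same attainable risk functions in the two experiments. This includes testing isotropy or separability and setting confidence regions for a variogram.

Near a known covariance, one stage is enough.

**Corollary 1.** *Assume the conditions of Theorem 1 and let $\theta_0\in\Theta$. On the set of $\theta\in\Theta$ that are $n^{-1/2}\log n$-close to $\theta_0$, the experiment $\mathcal E_n$ is asymptotically equivalent to a shift with information $\mathcal I_{\theta_0}$.*

**Remark 1.** Condition (R.2) places $\sigma$ in a Sobolev ball of order $(d+\alpha)/2$. This exceeds the critical order $d/2$ for regression. An integrable power bound on the spectrum therefore already supplies the smoothness that equivalence usually demands.

### 3.2. Illustration

A Matérn covariance with smoothness $\nu>0$ decays exponentially and has $\phi(\omega)\asymp(1+\|\omega\|)^{-d-2\nu}$. It satisfies (R.2) with $\alpha=\min(2\nu,1)$, and (R.3) for every $r$.

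For large $L$, the class $\Theta$ thus contains any compact family of Matérn models satisfying (R.1), with geometric anisotropy allowed. It also contains all their mixtures. In particular, Theorem 1 covers the exponential covariance with a nugget in every dimension.

## 4. Assessing Whittle's approximation

Call $\mathcal W_n$ a *Whittle experiment* if one observes the sites and, given the sites, finitely many independent variables
$$\xi_k\sim N\big(0,v_k(\theta)\big),$$
where each $v_k$ is positive and affine in $\theta$. The functions $v_k$, and their number, may depend on $n$ and on the sites.

An exponential ordinate with mean $v_k(\theta)$ is equivalent to two such variables. The expectation of any tapered periodogram ordinate, with or without conditioning on the sites, is linear in $\theta$. So is its usual limit, a multiple of the spectral density plus a bias term. The definition therefore includes the models behind the standard Whittle likelihoods, as well as the model of [13].

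**Theorem 2 (PID case).** *Let $c_n\to c\in(0,\infty)$, and let $\Theta$ be given by (R.1)–(R.3). There is a finite-dimensional convex set $\Theta_0\subset\Theta$ of compactly supported covariances such that, on $\Theta_0$,*
$$\liminf_{n\to\infty}\Delta(\mathcal E_n,\mathcal W_n)>0$$
*for every sequence of Whittle experiments.*

**Remark 2.** In a Whittle experiment all covariance matrices commute. At random sites, distinct pairs have distinct lags, so a rapidly oscillating perturbation of $\theta$ acts like a matrix with independent entries. The moments of such matrices grow too slowly to come from a commuting family. The proof recovers these moments from the experiment.

## 5. The form of the information

### 5.1. Methodology

Write $R=\Sigma_\theta^{-1}$. Then $1/R_{ii}$ is the variance of the leave-one-out kriging residual at site $i$. Define
$$w_n(h)=E\big(R_{11}R_{22}+R_{12}^2\mid s_1-s_2=h\big),\qquad w^*(h)=\theta(0)^2+\theta(h)^2.$$

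**Theorem 3 (PID case).** *Let $c_n\to c\in(0,\infty)$. There is a constant $C$ such that, for all $\theta\in\Theta$ and all bounded integrable even functions $u,v$ with $u(0)=v(0)=0$,*
$$\Big|2\,\mathcal I_\theta(u,v)-\int uv\,w_n\,d\mu_n\Big|\le Cn|u|_1|v|_1,$$
$$\Big|E\operatorname{tr}\big(\Sigma_\theta[u]\Sigma_\theta[v]\big)-\int uv\,w^*\,d\mu_n\Big|\le Cn|u|_1|v|_1.$$

After division by $n$, each remainder has a bounded kernel. On a fixed bounded set of lags it is therefore Hilbert–Schmidt, uniformly in $n$.

### 5.2. Illustration

Let $u(h)=\int\cos(h'\omega)G(\omega)\,d\omega$ be smooth and supported within distance $b$ of $\pm h_0$, where $0<b<\|h_0\|$. Consider the periodogram statistic
$$T=\int G(\omega)\Big|\sum_iY_ie^{\imath\omega's_i}\Big|^2d\omega=Y'[u]Y.$$
The derivative of its mean in the direction $u$ is $\|u\|_n^2$. Its efficiency in that direction is $\|u\|_n^4/\{\operatorname{Var}(T)\,\mathcal I_\theta(u,u)\}$.

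We have $\operatorname{Var}(T)\ge2E\operatorname{tr}\{(\Sigma_\theta[u])^2\}$ and $|u|_1^2\le Cb^d|u|_2^2$. Also, kriging from all other sites is at least as accurate as kriging from one. Let $n\to\infty$ and then $b\to0$. Theorem 3 bounds the upper limit of the efficiency by
$$\frac{(1-\rho^2)^2}{1+\rho^2},\qquad\rho=\frac{\theta(h_0)}{\theta(0)}.$$
For $\rho=1/2$ this equals $0.45$.

The score in the direction $u$ has the same form as $T$, up to centering and scale, with $Y$ replaced by $RY$. In this example, the loss comes from taking the periodogram of the observations in place of their scaled kriging residuals.

## 6. Theoretical development and proofs

### 6.1. Conventions and a Brownian embedding

In Sections 6.1–6.4, put $\Lambda=H(1+c_n)\log n$. We write $x\lesssim y$ if $x\le C\Lambda^ky$ for large $n$. Here $k$ depends only on $(d,\alpha)$, and $C$ does not depend on $n$, on the time $t$ below, or on the functions involved.

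We have $\Lambda\le n^{\gamma+30/r+o(1)}$, and the symbol is used finitely often. Choose $\gamma$ small and $r_0>2d$ large so that every quantity shown to be $\lesssim n^{-\eta/4}$ tends to zero. We may also assume $H=o(\lambda_n)$, $\Lambda\le n^{1/3}$ and $\dim V\le n$.

Piecewise polynomial approximation in Sobolev spaces, with (R.2) and (R.3), gives
$$|P\theta-P_j\theta|_2\le C2^{-j(d+\alpha)/2},\qquad|\theta-P\theta|_2^2\le Cn^{-1-\eta},\qquad|P\theta|_\infty\le C.\tag{6.1}$$
The last bound follows from the first, because $|u|_\infty\le C2^{jd/2}|u|_2$ on $V_j$. Outside the window, $|\theta|\le Ln^{-30}$.

The function $y\mapsto\int f(x)f(x+y)\,dx$ is bounded, continuous, and positive at 0. Hence
$$m_n\lesssim n\ \text{ everywhere},\qquad n\lesssim m_n\ \text{ on the window}.\tag{6.2}$$

Let $Y_t$, $0\le t\le1$, be $tY$ plus an independent standard Brownian bridge in $\mathbb R^n$. Observing the sites and this path is equivalent to $\mathcal E_n$. Put
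$$\Sigma_{t,\theta}=(1-t)I+t\Sigma_\theta\succeq I,\qquad R_{t,\theta}=\Sigma_{t,\theta}^{-1}.$$
Given the sites, the path satisfies
$$dY_t=b_t(\theta)\,dt+dW_t,\qquad b_t(\theta)=(\Sigma_\theta-I)R_{t,\theta}Y_t=t^{-1}(I-R_{t,\theta})Y_t,\tag{6.3}$$
where $W$ is a Brownian motion in the filtration of the path. Indeed, the path and the solution of this linear equation are both centered Gaussian, with $\operatorname{Cov}(Y_t,Y_{t'})=t\Sigma_{t',\theta}$ for $t\le t'$.

Define the information rate
$$\mathcal J_{t,\theta}(u,v)=t\,E\operatorname{tr}\big(R_{t,\theta}[u]R_{t,\theta}^2[v]\big).$$
Then $\mathcal J_{t,\theta}(u,u)=E_\theta\|R_{t,\theta}[u]R_{t,\theta}Y_t\|^2$. Since $\frac{d}{dt}(tR_{t,\theta})=R_{t,\theta}^2$,
$$\int_0^1\mathcal J_{t,\theta}\,dt=\mathcal I_\theta.\tag{6.4}$$
Both forms are deterministic functions of $\theta$. Whenever a random argument appears below, it is substituted after the expectation has been taken.

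### 6.2. Supporting lemmas

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ be $\delta$-close, with $\delta\ge n^{-1/2}$. Write $u=P(\theta-\theta')=\sum_{j\le J}u_j$, where $u_j$ is the component of level $j$. Then*
$$\sum_j2^{jd/2}|u_j|_2\lesssim\delta^\eta,\qquad|u|_4^2+|\theta-\theta'|_4^2\lesssim\delta^{1+\eta}.$$

*Proof.* We have $|u_j|_\infty\le C\delta2^{jd/2}$, and the window has volume $\lesssim1$. With (6.1) this gives
$$2^{jd/2}|u_j|_2\lesssim\min\big(\delta2^{jd},2^{-j\alpha/2}\big)\le(\delta2^{jd})^\eta(2^{-j\alpha/2})^{1-\eta}=\delta^\eta.$$
Hence $|u_j|_4^2\le|u_j|_\infty|u_j|_2\lesssim\delta^{1+\eta}$. Sum over the $J+1\lesssim1$ levels. Finally, (6.1) gives $|\theta-P\theta|_4^4\le Cn^{-1-\eta}\le C\delta^{2+2\eta}$, and likewise for $\theta'$. ∎

**Lemma 2.** *(i) There is $\varepsilon>0$ such that, for all $\theta\in\Theta$, $u\in\mathbb H_n$ and $t\in[0,1]$,*
$$8t\varepsilon_n\|u\|_n^2\le\mathcal J_{t,\theta}(u,u)\le t\|u\|_n^2.$$

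*(ii) Let $\theta,\theta'\in\Theta$ be $\delta$-close, with $\delta\ge n^{-1/2}$. If $u,v\in V$ and $|u|_4^2\lesssim\delta^{1+\eta}$, then*
$$|\mathcal J_{t,\theta}(u,v)-\mathcal J_{t,\theta'}(u,v)|\lesssim t^2n\delta^{1+\eta}|v|_2.$$

*Proof.* (i) Drop $\theta$ from the notation and put $U=[u]$. Then $\mathcal J_t(u,u)=tE\|R_tUR_t^{1/2}\|_{S_2}^2$, which gives the upper bound. By Cauchy–Schwarz,
$$\|u\|_n^4\le E\|R_tUR_t^{1/2}\|_{S_2}^2\cdot E\operatorname{tr}(\Sigma_t^2U\Sigma_tU).$$
Work in an eigenbasis of $\Sigma$ and use $x^2y\le(2x^3+y^3)/3$. The last trace is then at most $\operatorname{tr}(U\Sigma^3U)$.

A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. Therefore
$$\operatorname{tr}(U\Sigma^3U)\le\sum_{i,l}d_iU_{il}^2,\qquad d_i=\sum_{i_1,i_2,i_3}|\Sigma_{ii_1}\Sigma_{i_1i_2}\Sigma_{i_2i_3}|.$$
Condition on $s_i$ and $s_l$. In each product, keep the factors in which a new index first appears, and bound the others by $2L$. Integrate the new sites in reverse order of appearance. Each contributes at most $\lambda_n^{-d}\|f\|_\infty\int|\sigma|$, and its index has at most $n$ choices. Thus $E(d_i\mid s_i,s_l)\le C(1+c_n)^3$, which proves the lower bound.

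(ii) Put $D=[\theta-\theta']$. We have
$$R_{t,\theta'}-R_{t,\theta}=tR_{t,\theta'}DR_{t,\theta}.\tag{6.5}$$
By Hölder's inequality for Schatten norms, the difference in (ii) is at most
$$3t^2E\big(\|D\|_{S_4}\|[u]\|_{S_4}\|[v]\|_{S_2}\big).$$

If $w$ is supported in the window, then $E\operatorname{tr}[w]^4\lesssim n|w|_4^4$. To see this, bound each product along a closed walk of four steps by the mean of the fourth powers of its factors. The product vanishes unless all four lags lie in the window. Given one step, the expected number of ways to complete such a walk is $\lesssim1$.

The part of $D$ from lags outside the window has $S_4$ norm at most $Cn^{-29}$. Hölder's inequality, Lemma 1 and (6.2) now give the claim. ∎

For $t>0$, the statistic
$$z_{t,k}=t^{-2}\big\{Y_t'[\psi_k/m_n]Y_t-t(1-t)\operatorname{tr}[\psi_k/m_n]\big\}$$
has mean $\langle\theta,\psi_k\rangle$. The trace in this formula is nonrandom.

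**Lemma 3.** *Fix $\theta\in\Theta$ and $t\in(0,1]$. The following hold outside an event of probability $O(n^{-A})$ for every $A$, uniformly in $\theta$ and $t$.*

*(i) Each unit grid cube contains at most $\Lambda^2$ sites. Each dyadic cube of side $2^{-J}$ in the window contains $\lesssim n2^{-Jd}$ of the lags $s_i-s_l$, $i\ne l$. Also $\|R_{t,\theta}Y_t\|_{\ell^\infty}\lesssim t^{1/2}$.*

*(ii) For all $j\le J$ and $u\in V_j$,*
$$\big|\,\|R_{t,\theta}[u]R_{t,\theta}Y_t\|^2-\mathcal J_{t,\theta}(u,u)\big|\lesssim t(n2^{jd})^{1/2}|u|_2^2.$$

*(iii) $\max_k|z_{t,k}-\langle\theta,\psi_k\rangle|\lesssim t^{-1}n^{-1/2}$.*

*Proof.* We use the matrix Bernstein inequality [20]. If $Q_B$ are independent symmetric $K\times K$ matrices with $\|Q_B\|\le b$ and $\|\sum EQ_B^2\|\le v$, then
$$P\Big\{\Big\|\sum_B(Q_B-EQ_B)\Big\|>C(\sqrt{vx}+bx)\Big\}\le2Ke^{-x}.$$
We always take $x=\log^2n$.

*Poisson sampling.* Write $Y_t=t^{1/2}\Sigma_t^{1/2}g$, where $g$ is standard normal and independent of the sites. Regard $g_i$ as a mark attached to $s_i$. For the moment, let the number of marked sites be Poisson with mean $n$.

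Call a unit grid cube *good* if it contains at most $\Lambda^2$ sites, all with $|g_i|\le\log n$. By Poisson and Gaussian tail bounds, all cubes are good outside an event of the required probability. There are then at most $n^2$ sites.

*Polynomial approximation.* Let $\bar\Sigma$ be $\Sigma_t$ with the entries at lags outside the window set to zero. When the bounds on the counts hold, $\|\bar\Sigma-\Sigma_t\|\le Ln^{-28}$. The spectrum of $\bar\Sigma$ then lies in $[1/2,\kappa]$ for a deterministic $\kappa\lesssim1$.

For $a\in\{-1,-\frac12,\frac12\}$, truncate the binomial series of $x^a$ about $\kappa$ after $C\kappa\log n$ terms. This gives a polynomial $\pi_a$ of degree $\lesssim1$ with error at most $n^{-28}$ on $[1/2,\kappa]$. The three powers are operator Lipschitz on $[1/2,\infty)$, so
$$\|\pi_a(\bar\Sigma)-\Sigma_t^a\|\le Cn^{-28}.\tag{6.6}$$
This deterministic bound holds for all elements of $\Theta$ at once, and for every subset of the sites.

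*Blocking.* After division by $t$, and up to an error $n^{-20}|u|_2^2$, the statistic in (ii) equals
$$\sum_i\big(\pi_{-1}(\bar\Sigma)[u]\pi_{-1/2}(\bar\Sigma)g\big)_i^2.$$
The $i$th term depends only on marked sites within some integer distance $\ell\lesssim1$ of $s_i$.

Partition space into grid cubes $B$ of side $\ell$, and let $B^+$ be the union of $B$ and its neighbors. Let $Q_B(u)$ be the sum of the terms with $s_i\in B$, multiplied by the indicator that all unit cubes in $B^+$ are good. It can be computed from the marked sites in $B^+$ alone. Hence
$$0\le Q_B(u)\lesssim\sum_{s_i,s_l\in B^+}u(s_i-s_l)^2.$$
As forms on $V_j$, these satisfy $\|Q_B\|\lesssim2^{jd}$ and $\|\sum EQ_B\|\lesssim n$. Consequently $\|\sum EQ_B^2\|\lesssim n2^{jd}$.

The cubes $B$ fall into $3^d$ classes, within each of which the $Q_B$ are independent. Bernstein's inequality gives the bound in (ii), about some deterministic center.

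The same blocking applies to the scalar $g'\Sigma_t^{1/2}[n\psi_k/m_n]\Sigma_t^{1/2}g$. Its block terms satisfy $Q_B^2\lesssim\sum_{s_i,s_l\in B^+}\psi_k(s_i-s_l)^2$. Thus $|Q_B|\lesssim2^{Jd/2}$ and $\sum EQ_B^2\lesssim n$, and the deviation is $\lesssim n^{1/2}$.

For the number of lags in a small cube, the block terms are $\lesssim1$ and have total mean $\lesssim n2^{-Jd}$. This gives the lag count in (i).

*Fixed sample size.* Conditioning on exactly $n$ sites multiplies the failure probabilities by $O(n^{1/2})$. The statistics above have polynomially bounded second moments, so their deterministic centers may now be replaced by their means. This proves (ii) and (iii). The last claim of (i) holds because $R_tY_t$ is conditionally $N(0,tR_t)$ and $R_t\preceq I$. ∎

**Lemma 4.** *Let $M,N:V\to\mathbb R^n$ be injective linear maps.*

*(i) Suppose $\big|\|Mv\|^2-\|Nv\|^2\big|\le\epsilon_j\|Nv\|^2$ on each $V_j$, where $\epsilon_0\le\dots\le\epsilon_J\le1/2$. Then some orthogonal matrix $O$ satisfies*
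$$\|OMv-Nv\|\le4(J+1)\epsilon_j\|Nv\|\qquad\text{for all }j\text{ and }v\in V_j.$$

*(ii) Without that assumption, some orthogonal matrix $O$ satisfies*
$$\|OMv-Nv\|\le\sup_{w\ne0}\frac{|(Mv)'Mw-(Nv)'Nw|}{\|Nw\|}\qquad\text{for all }v\in V.$$

*In both cases $O$ is a measurable function of $(M,N)$.*

*Proof.* In this proof, give $V$ the norm $\|v\|=\|Nv\|$. It suffices to approximate $M$ by an isometry $T:V\to\mathbb R^n$. Completing orthonormal bases by Gram–Schmidt then gives a measurable $O$ with $OT=N$.

For (ii), take the polar decomposition $M=TG^{1/2}$, with $G=M^*M$. The claim follows from $\|(G^{1/2}-I)v\|\le\|(G-I)v\|$.

For (i), let $E_j=V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$. Let $\Pi_j$ be the projection onto $MV_{j-1}$. For $v\in E_j$ and $w\in V_{j-1}$,
$$|(Mv)'Mw|\le\epsilon_j\|v\|\|w\|\le\sqrt2\,\epsilon_j\|v\|\|Mw\|.$$
Hence $\|\Pi_jMv\|\le\sqrt2\epsilon_j\|v\|$.

The map $(I-\Pi_j)M$ is injective on $E_j$, and its Gram operator is within $\epsilon_j+2\epsilon_j^2\le2\epsilon_j$ of the identity. Its polar isometry $T_j$ therefore satisfies $\|Mv-T_jv\|\le4\epsilon_j\|v\|$ on $E_j$. The ranges of the $T_j$ are mutually orthogonal. Take $T=\bigoplus_jT_j$ and sum over the components of $v$. ∎

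### 6.3. A key replacement result

Let $\Xi$ be an auxiliary observation which, under every $\theta$, is independent of the sites and the path. Write $\mathcal D_t$ for $\Xi$, the sites, and the path up to time $t$.

**Proposition 6.1.** *Assume the conditions of Theorem 1. Let $0\le a<b\le1$ and $\Theta_n\subset\Theta$. Let $\tilde\theta$ be a function of $\mathcal D_a$ with countably many values in $\Theta$. Suppose that, for some $\delta\lesssim n^{-1/2}$, it is $\delta$-close to $\theta$ with probability tending to one uniformly on $\Theta_n$.*

*Then, on $\Theta_n$, observing $\mathcal D_b$ is asymptotically equivalent to observing $\mathcal D_a$ followed by a shift with information $\int_a^b\mathcal J_{t,\tilde\theta}\,dt$.*

*Proof.* **Step 1: a running estimate.** Call $\theta'\in\Theta^*$ *admissible at time $t>0$* if both of the following hold:

- the inequalities of Lemma 3(ii) and (iii) hold with $\theta'$ in place of $\theta$ and with their constants doubled;
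- $\|[\theta'-P\theta']\|_{S_2}\le2n^{-\eta/4}$.

These conditions can be checked from the sites and $Y_t$. Let $\theta_t$ be the first admissible element, if there is one. Because admissibility imposes Lemma 3(ii) directly, we never need a concentration bound at a data-dependent parameter.

Let $\mathcal A$ be the event that $\tilde\theta$ is $\delta$-close to $\theta$ and $\|[\theta-P\theta]\|_{S_2}\le n^{-\eta/4}$. By (6.1), (6.2) and Markov's inequality, $P_\theta(\mathcal A)\to1$ uniformly. Let $\mathcal A_t$ be the event on which the conclusions of Lemma 3 hold.

On $\mathcal A\cap\mathcal A_t$ an admissible element exists, by continuity in $\theta'$ and density of $\Theta^*$. On this event $\theta$, $\theta_t$ and $\tilde\theta$ are pairwise $\delta_t$-close, where $n^{-1/2}\le\delta_t\lesssim t^{-1}n^{-1/2}$. Since $\eta\le1/3$,
$$t^{1/2}\delta_t^\eta+t^{3/2}n^{1/2}\delta_t^{1+\eta}\lesssim n^{-\eta/2}.\tag{6.7}$$
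The bounds in Steps 2 and 3 are asserted on $\mathcal A\cap\mathcal A_t$.

**Step 2: linearizing the drift.** Put
$$u=P(\theta-\theta_t),\quad U=[u],\quad D=[\theta-\theta_t]-U,\quad\hat R=R_{t,\theta_t},\quad\xi=R_{t,\theta}Y_t.$$
Define the observable map $M_tv=\hat R[v]\hat RY_t$ on $V$. By (6.3) and (6.5),
$$b_t(\theta)-b_t(\theta_t)-M_tu=\hat RD\xi-t\hat RU\hat R(U+D)\xi.$$

Each site has $\lesssim1$ other sites at lags in the window. Since $|u|_\infty\le C$, this gives $\|U\|\lesssim1$. Cauchy–Schwarz in each row also gives
$$\|D\xi\|\lesssim\big(\|D\|_{S_2}+n^{-20}\big)\|\xi\|_{\ell^\infty}\lesssim n^{-\eta/4}.$$

It remains to bound $U\hat RU\xi$. Let $\varrho_i=\sum_l|U_{il}|$. The lag counts in Lemma 3(i), and equivalence of norms for polynomials on a cube, give
$$\|\varrho\|_{\ell^4}^4\lesssim\sum_{i,l}U_{il}^4\lesssim n|u|_4^4.$$
For every vector $x$ we also have
$$\|U\xi\|_{\ell^4}\le\|\varrho\|_{\ell^4}\|\xi\|_{\ell^\infty},\qquad\|\hat Rx\|_{\ell^4}\lesssim\|x\|_{\ell^4},\qquad\|Ux\|\lesssim\|\varrho\|_{\ell^4}\|x\|_{\ell^4}.$$
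The second bound holds because (6.6) shows that the absolute row and column sums of $\hat R$ are $\lesssim1$. The third follows from $\|Ux\|^2\lesssim\sum_{i,l}U_{il}^2x_l^2\le\sum_l\varrho_l^2x_l^2$.

Thus $\|U\hat RU\xi\|\lesssim(tn)^{1/2}|u|_4^2$. By Lemma 1 and (6.7),
$$\|b_t(\theta)-b_t(\theta_t)-M_tu\|\lesssim n^{-\eta/4}.\tag{6.8}$$

**Step 3: rotating the drift.** For each $\vartheta\in\Theta$, fix a linear map $N_{t,\vartheta}:V\to\mathbb R^n$ with Gram form $\mathcal J_{t,\vartheta}$. This is possible because $\dim V\le n$. By Lemma 2(i) and (6.2),
$$tn|v|_2^2\lesssim\|N_{t,\vartheta}v\|^2\lesssim tn|v|_2^2.$$

By admissibility, Lemma 4(i) applies to $M_t$ and $N_{t,\theta_t}$, with $\epsilon_j\lesssim(2^{jd}/n)^{1/2}\lesssim n^{-\eta/2}$. Apply its conclusion to each component $u_j$. By Lemma 1, the error at $u$ is
$$\lesssim t^{1/2}\sum_j2^{jd/2}|u_j|_2\lesssim t^{1/2}\delta_t^\eta.$$

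Next apply Lemma 4(ii) to $N_{t,\theta_t}$ and $N_{t,\tilde\theta}$. By Lemmas 1 and 2(ii), the error at $u$ is $\lesssim t^{3/2}n^{1/2}\delta_t^{1+\eta}$.

Let $O_t$ be the product of the two rotations. It is defined whenever $\theta_t$ exists, and it is a function of $\mathcal D_t$ alone. By (6.7) and (6.8),
$$\big\|O_t\{b_t(\theta)-b_t(\theta_t)\}-N_{t,\tilde\theta}P(\theta-\theta_t)\big\|\lesssim n^{-\eta/4}.\tag{6.9}$$

**Step 4: transforming the path.** Take a finite partition of $[a,b]$ and set $Z_a=0$. On an interval with left endpoint $t$, define
$$dZ_v=O_t\{dY_v-b_t(\theta_t)\,dv\}+N_{t,\tilde\theta}P\theta_t\,dv.$$
If $t=0$, or if no admissible element exists, set $dZ_v=dY_v$ on that interval.

This transformation does not involve $\theta$, and it can be inverted one interval at a time. Hence $(\mathcal D_a,Z)$ is exactly equivalent to $\mathcal D_b$.

By Lévy's characterization of Brownian motion, under $\theta$,
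$$dZ_v=(N_{t,\tilde\theta}P\theta+e_v)\,dv+d\widetilde W_v,$$
where $\widetilde W$ is a Brownian motion independent of $\mathcal D_a$. On $\mathcal A\cap\mathcal A_t$, the error $e_v$ is the vector in (6.9) plus $O_t\{b_v(\theta)-b_t(\theta)\}$.

At fixed $n$, the second term tends to zero in mean square with the mesh, uniformly in $\theta$. The contribution of an interval starting at 0 also vanishes. The fourth moment of $\|e_v\|$ is bounded by a fixed power of $n$, so the complement of $\mathcal A_t$ contributes $o(1)$ to $E\|e_v\|^2$, uniformly in $t$.

For sufficiently fine partitions, it follows that $\int_a^b\|e_v\|^2dv\to0$ in probability, uniformly on $\Theta_n$.

Now stop $e$ when this integral reaches $x^2$. Girsanov's theorem and Pinsker's inequality show that deleting $e$ changes the law of $(\mathcal D_a,Z)$, in total variation, by at most
$$P_\theta\Big(\int_a^b\|e_v\|^2dv\ge x^2\Big)+\frac x2.$$
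Since $x>0$ is arbitrary, the change tends to zero.

Given $\mathcal D_a$, the resulting process has the likelihood of a shift with parameter $P\theta$. Its information on $V$ is a Riemann sum for $\int_a^b\mathcal J_{t,\tilde\theta}dt$. At fixed $n$ these sums converge uniformly over $\Theta$, and $P\Theta$ is a bounded subset of a finite-dimensional space. A further refinement therefore makes the Le Cam distance to the limiting shift as small as we wish.

Finally, replacing $P\theta$ by $\theta$ costs at most $\|\theta-P\theta\|_n\lesssim n^{-\eta/2}$ in total variation. ∎

### 6.4. Proof of Theorem 1 and Corollary 1

Corollary 1 follows from Proposition 6.1 with $a=0$, $b=1$ and $\tilde\theta=\theta_0$, together with (6.4). The sites are then ancillary and independent of the shift, so they can be discarded.

For Theorem 1, first apply the proposition on $[1/2,1]$ with $\tilde\theta=\theta_{1/2}$, taking a fixed element of $\Theta^*$ if none is admissible. Lemma 3 and Markov's inequality, as in Step 1, give the required closeness. Thus $\mathcal E_n$ is asymptotically equivalent to the sites, the path up to time $1/2$, and a shift with information $\int_{1/2}^1\mathcal J_{t,\tilde\theta}dt$.

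By Lemma 2(i),
$$Q_\vartheta:=\int_{1/2}^1\mathcal J_{t,\vartheta}\,dt-\varepsilon_n\langle\cdot,\cdot\rangle_n\ \succeq\ 2\varepsilon_n\langle\cdot,\cdot\rangle_n\qquad(\vartheta\in\Theta).$$
Split the shift into conditionally independent shifts $S_1$ and $S'$, with informations $\varepsilon_n\langle\cdot,\cdot\rangle_n$ and $Q_{\tilde\theta}$. The conditional law of $S_1$ does not involve the sites or the path, so $S_1$ is independent of them.

Each $z_k$ is Gaussian with variance $\lesssim1/n$. Hence $\check\theta$ is $\delta$-close to $\theta$ for some $\delta\lesssim n^{-1/2}$, with probability tending to one uniformly.

We next replace $Q_{\tilde\theta}$ by $Q_{\check\theta}$, conditionally on everything except $S'$. As before, $\theta$ may be replaced by $P\theta$ in either shift. After subtracting the known mean due to $P\check\theta$, the two shifts become
$$N(Mu,I)\quad\text{and}\quad N(Nu,I),\qquad u=P(\theta-\check\theta),$$
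where the maps $M$ and $N$ have Gram forms $Q_{\tilde\theta}$ and $Q_{\check\theta}$. Lemmas 1, 2(ii) and 4(ii) give a known rotation $O$ with $\|OMu-Nu\|\lesssim n^{-\eta/2}$ whenever both estimates are close to $\theta$. The replacement therefore costs $o(1)$ in Le Cam distance.

After this replacement, $\Xi=(S_1,S')$ is independent of the sites and the path. Apply Proposition 6.1 on $[0,1/2]$ with the estimate $\check\theta$. The remaining path becomes a shift with information $\int_0^{1/2}\mathcal J_{t,\check\theta}dt$.

Merge this shift with $S'$ and discard the sites. By (6.4), the result is $\mathcal G_n$. ∎

### 6.5. Proof of Theorem 2

**Step 1: directions with slowly growing moments.** Let $u$ be bounded, even and compactly supported, with $u(0)=0$. Group the terms of $\operatorname{tr}[u]^k$ by the pattern of equalities among their indices. This gives
$$\mathsf t_k(u):=\lim_{n\to\infty}\frac1nE\operatorname{tr}[u]^k=\sum_w c^{v}\int f^{v+1}\int_{(\mathbb R^d)^v}\prod_{(i,l)\in w}u(x_i-x_l)\,dx_1\cdots dx_v.\tag{6.10}$$
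The sum is over closed walks $w$ of length $k$, up to relabeling, with vertices $0,\dots,v=v(w)$ and $x_0=0$. The limit uses only boundedness of $f$ and continuity of translation in $L^1$.

Divide the half cube $\{h\in[-T,T]^d:h_1>0\}$ into $q$ congruent cubes $Q_1,\dots,Q_q$. Put
$$u_i=(2T)^{-d/2}\,\mathbb I_{Q_i\cup(-Q_i)},\qquad u_x=\sum_{i\le q}x_iu_i\quad(x\in\mathbb R^q).$$
For $g\sim N(0,I_q)$, let $\mathsf M_p=E\,\mathsf t_{2p}(u_g)$. Then $\mathsf M_1=c\int f^2$.

Let $q\to\infty$. For almost every configuration in (6.10), distinct edges eventually have lags in distinct sets $Q_i\cup(-Q_i)$, or outside the cube. By dominated convergence, only walks that traverse every edge an even number of times survive.

Such a walk has $v\le p$ and contributes $O(T^{d(v-p)})$. Those with $v=p$ traverse each edge of a tree twice. They are counted by a Catalan number, which is at most $4^p$, and each contributes at most $(c\|f\|_\infty)^p$.

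Since $(2p-1)!!$ grows faster than any geometric sequence, we can choose $p\ge2$, then $T$, then $q$, so that
$$\mathsf M_p<(2p-1)!!\,3^{1-p}\,\mathsf M_1^p.\tag{6.11}$$
By dominated convergence, (6.11) persists when the $u_i$ are replaced by suitable smooth, even, compactly supported functions that vanish near 0. We make this replacement.

**Step 2: the subfamily.** Let $\sigma_*$ be a compactly supported covariance whose spectral density lies between two positive multiples of $(1+\|\omega\|)^{-d-3}$. Wendland's functions provide one [22, Chapter 10]. Put
$$\theta_0=\mathbb I(h=0)+\zeta\sigma_*,\qquad\Theta_0=\{\theta_0+u_x:\|x\|\le x_0\}.$$
The Fourier transforms of the $u_i$ decay rapidly. Hence $\Theta_0\subset\Theta$ if $\zeta$ is small and $x_0$ is then small enough.

Let $A_x=\Sigma_{\theta_0}^{-1/2}[u_x]\Sigma_{\theta_0}^{-1/2}$. Positive definiteness on $\Theta_0$ gives $\|A_x\|\le\|x\|/x_0$.

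We have $\|\Sigma_{\theta_0}^{-1}-I\|_{S_2}\le\zeta\|[\sigma_*]\|_{S_2}$. Hölder's inequality then gives
$$E\big|\operatorname{tr}A_x^k-\operatorname{tr}[u_x]^k\big|\le k\zeta\big(E\|[\sigma_*]\|_{S_2}^2\big)^{1/2}\big(E\operatorname{tr}[u_x]^{2k}\big)^{1/2}\le C_k\zeta n\|x\|^k.$$
Put $\mathsf M_{l,n}=n^{-1}E\operatorname{tr}A_g^{2l}$, averaging over both $g$ and the sites. Fix $\zeta$ so small that (6.11) implies
$$\limsup_{n\to\infty}\big\{\mathsf M_{p,n}-(2p-1)!!\,3^{1-p}\,\mathsf M_{1,n}^p\big\}<0,\qquad\liminf_{n\to\infty}\mathsf M_{1,n}>0.\tag{6.12}$$

**Step 3: equivalence determines the moments.** Suppose that $\Delta(\mathcal E_n,\mathcal W_n)\to0$ on $\Theta_0$ along a subsequence. Write
$$v_k(\theta_0+u_x)=v_k(\theta_0)(1+a_k'x).$$
Positivity gives $\|a_k\|\le1/x_0$. For a unit vector $x$ and $|z|<x_0$, define
$$F_n(z)=\frac1n\sum_k\frac{(a_k'x)^2}{(1+za_k'x)^2},\qquad G_n(z)=\frac1n\operatorname{tr}\big\{A_x^2(I+zA_x)^{-2}\big\}.$$

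The Hellinger affinity of $N(0,1)$ and $N(0,1+\epsilon)$ is $\exp\{-\epsilon^2(1+O(\epsilon))/16\}$. For real $z$ and $y$, consider the two parameters indexed by $zx$ and $(z+yn^{-1/2})x$. Their affinity in $\mathcal W_n$ is
$$E\exp\{-y^2F_n(z)/16\}+o(1).$$
Their affinity in $\mathcal E_n$ is the same expression with $G_n$ in place of $F_n$. Affinity is uniformly continuous in total variation and cannot decrease under a Markov kernel. The two affinities therefore differ by $o(1)$.

The variable $G_n(z)$ is bounded. Moreover, $nG_n(z)$ is the sum of the squared generalized eigenvalues of $[u_x]$ relative to $\Sigma_{\theta_0+zu_x}$. These eigenvalues are bounded and interlace when a site is deleted. Changing one site thus changes $G_n(z)$ by $O(1/n)$. By the Efron–Stein inequality, $G_n(z)-EG_n(z)\to0$ in probability.

Along any further subsequence on which $EG_n(z)$ converges, the Laplace transform of $F_n(z)$ therefore converges to that of the limiting constant. Hence
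$$F_n(z)-EG_n(z)\to0\quad\text{in probability}.$$
Pass to a further subsequence, and fix a realization of the sites, so that this convergence holds for countable dense sets of $x$ and real $z$, including $z=0$.

Both functions are analytic and locally uniformly bounded on the complex disc $|z|<x_0$. For $F_n$ this follows from $|F_n(z)|\le F_n(0)(1-|z|/x_0)^{-2}$. Vitali's theorem gives convergence of the Taylor coefficients:
$$\frac1n\sum_k(a_k'x)^l-\frac1nE\operatorname{tr}A_x^l\to0\qquad(l\ge2).$$

The left side is a homogeneous polynomial of fixed degree in $x$, so its coefficients tend to zero. Averaging over $x=g$ yields
$$(2l-1)!!\,\nu_{l,n}=\mathsf M_{l,n}+o(1),\qquad\nu_{l,n}:=\frac1n\sum_k\|a_k\|^{2l},\quad l\ge1.$$

**Step 4: the contradiction.** Cauchy–Schwarz gives $\mathsf M_{2,n}\ge\mathsf M_{1,n}^2$, and hence $\nu_{2,n}\ge\nu_{1,n}^2/3-o(1)$. Jensen's inequality, with weights proportional to $\|a_k\|^2$, gives
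$$\nu_{p,n}\ge\nu_{1,n}(\nu_{2,n}/\nu_{1,n})^{p-1}\ge3^{1-p}\nu_{1,n}^p-o(1).$$
This contradicts (6.12). ∎

### 6.6. Proof of Theorem 3

Expand
$$2\mathcal I_\theta(u,v)=E\sum_{i\ne j,\ k\ne l}u(s_i-s_j)\,R_{jk}\,v(s_k-s_l)\,R_{li}.$$
The terms with $\{i,j\}=\{k,l\}$ sum to $\int uv\,w_n\,d\mu_n$.

The entries of $R$ are at most 1 in absolute value. The terms with three distinct indices therefore contribute at most $Cn^3\lambda_n^{-2d}|u|_1|v|_1$.

For four distinct indices, use $|R_{jk}R_{li}|\le R_{jk}^2+R_{il}^2$. Let $R^0$ be the inverse covariance matrix with sites $k$ and $l$ removed, and put
$$\kappa_j(y)=\sum_{m\ne k,l}R^0_{jm}\,\sigma(s_m-y).$$
By block inversion, $(R_{jk},R_{jl})$ equals $-(\kappa_j(s_k),\kappa_j(s_l))$ times the $\{k,l\}$ block of $R$. That block has norm at most 1, so
$$R_{jk}^2\le\kappa_j(s_k)^2+\kappa_j(s_l)^2.$$

By Plancherel's identity,
$$\int\kappa_j(y)^2dy=(2\pi)^d\int\phi(\omega)^2\Big|\sum_mR^0_{jm}e^{\imath\omega's_m}\Big|^2d\omega\le(2\pi)^d\|\phi\|_\infty R^0_{jj}\le C.$$
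Here $\phi$ is uniformly bounded by (R.3).

The function $\kappa_j$ does not depend on $s_k$ or $s_l$. Integrate first over these two sites and then over the others. Treating $R_{il}^2$ in the same way, we find that the terms with four distinct indices contribute at most $Cn^4\lambda_n^{-3d}|u|_1|v|_1$.

Under PID, both remainders are at most $Cn|u|_1|v|_1$. The second claim follows from the same expansion with $\Sigma_\theta$ in place of $R$, using $|\theta|\le2L$ and $\int\sigma^2\le C$. ∎

## 7. Conclusions

For regular time series, the white noise approximation and Whittle's approximation hold together. Random sampling separates them. For the Gaussian fields of Theorem 1, a white noise approximation holds globally over a nonparametric class, however rough the field is on the Matérn scale. Under PID, no model of independent ordinates with variances affine in the covariance is equivalent to the data. The leading part of the information is local in the lag and is determined by kriging.

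Several questions remain open. The proof of Theorem 1 uses Gaussianity, a known mean, a fixed design density and a positive nugget. We have not found the best decay exponent $r_0$ or the best infill exponent $\gamma$. Theorem 2 concerns PID only, and we do not know at what rate of infill a Whittle experiment might become equivalent to the data.
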